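# Gröbner Cones in Integer Programming Have Few Facets on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be an integer matrix of corank $r\ge 2$ whose polyhedra $\{x\ge 0: Ax=b\}$ are bounded. Sturmfels and Thomas conjectured that the number of facets of a Gröbner cone of $A$ is bounded by a function of $r$, and by four if $r=3$. The second conjecture is false, and a counterexample to the first has been announced. We prove that both are true on average. The average valency of the state polytope is $O(r^2\log r)$, whatever the format and the entries of $A$. For $r=3$ it is less than four, which is best possible. The bound $O(r^2\log r)$ also holds for every subgraph of the edge graph, and for every $r$-dimensional face of a state polytope of any corank. In these two forms it is optimal up to the logarithm.

## Introduction

We consider the family of integer programs

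$$IP_{A,c}(b):\qquad \text{minimize } c\cdot x \ \text{ subject to } Ax=b,\ x\in\mathbf N^n .$$

Here $A$ is a fixed integer $d\times n$-matrix of rank $d$. We write $V=\ker(A)$ and call $r=n-d$ the *corank*. Throughout the paper we assume that $V\cap\mathbf R^n_+=\{0\}$, so that every *fiber* $P^I_b=\mathrm{conv}\{x\in \mathbf N^n: Ax=b\}$ is a polytope.

Sturmfels and Thomas [ST] call two cost functions equivalent if they have the same optimal solutions for all $b$. They show that the equivalence classes are the relatively open normal cones of an $r$-dimensional polytope, the *state polytope* $St(A)$. It is a Minkowski sum of finitely many fibers, and its normal fan refines that of every fiber [ST, Lemma 3.4 and Theorem 3.10]. The maximal cones are the *Gröbner cones*.

The number of facets of a Gröbner cone is the valency of the corresponding vertex of $St(A)$. It counts the inequalities needed to describe how far a cost function can move before some optimal solution changes. It also counts the flips available to the algorithms that traverse the Gröbner fan [HT], [FJT]. In computations this number was far smaller than the size of the reduced Gröbner basis. This led to the conjectures that it is bounded by a function of $r$ alone, and by four when $r=3$ [ST, Conjectures 6.1 and 6.2].

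For individual cones the evidence has since gone the other way. Any such function must grow exponentially [ST, Corollary 6.8]. Hoşten and Maclagan [HM] found cones with five and six facets in corank three. Hoşten, Maclagan and Sturmfels [HMS] showed that chambers of lattice polygons are Gröbner cones of corank three. They report an example of Pfetsch and Ziegler with fifteen facets, and an announcement by Hall of examples with arbitrarily many.

We show that such cones are always rare. Put $H_r=1+\frac12+\dots+\frac1r$.

**Main Theorem.** *Let $A$ have bounded fibers and corank $r\geq 2$.*

*(i) The Gröbner cones of $A$ have on average at most $4r(r-1)H_r$ facets. More generally, every non-empty subgraph of the graph of $St(A)$ has average valency at most $4r(r-1)H_r$.*

*(ii) Every face of $St(A)$ of dimension $s\ge1$ has average valency at most $4s^2H_s$.*

*(iii) Every three-dimensional face of $St(A)$ has average valency less than $4$. In particular, this holds for $St(A)$ itself when $r=3$.*

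All averages give equal weight to each vertex. From dimension four on, no such theorem holds for general polytopes, since cyclic polytopes have complete graphs. Nor does it hold for the fibers, since every lattice polytope is a fiber (cf. [ST, Proposition 5.13]). Face counts for a single integer hull, such as those in [CVGMZ], involve the size of the data.

The closest earlier result concerns zonotopes. The chambers of a central hyperplane arrangement of rank $r\ge2$ have on average at most $2r-2$ facets [FTT]. This covers matrices of Lawrence type, whose Gröbner fans are arrangements. A version for subgraphs follows from the density bound of Haussler, Littlestone and Warmuth [HLW] for one-inclusion graphs.

We borrow the deletion and restriction scheme behind these results. It does not apply directly, because a wall of a Gröbner fan can bend where it meets another wall. Our main step is to find large families of edge directions within which no bending occurs.

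The paper is organized as follows. Section 1 treats the easier case of linear programming. In Section 2 we build $St(A)$ one fiber at a time and bound the number of edges in one family. In Section 3 we cover all directions by such families. This proves (i) and (ii), and it bounds the number of all equivalence classes in terms of the number of generic ones. Section 4 proves (iii). Section 5 contains the lower bounds.

The table summarizes the results. In the last two rows $p\ge3$ is any integer.

| Average valency of | Attained or approached | Upper bound |
|---|---|---|
| $St(A)$, corank $3$ | $4$ | less than $4$ |
| $St(A)$, corank $r$ | $2r-2$ | $4r(r-1)H_r$ |
| a subgraph, corank $r$ | $(r-5)^2/196$, for $r=14p+5$ | $4r(r-1)H_r$ |
| a face of dimension $s$ | more than $s^2/36$, for $s=6p$ | $4s^2H_s$ |

## 1 Valency in linear programming.

A graph is *$\lambda$-sparse* if each subgraph with $m$ vertices has at most $\lambda m$ edges. Equivalently, every non-empty subgraph has average valency at most $2\lambda$.

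All our polytopes are parallel to $V$, so cost functions may be taken in $V$. We write $face_c(P)$ for the face of $P$ on which $c$ is minimal. For a face $F$ of $P$ we put

$$N(F)=\{c\in V: face_c(P)=F\}.$$

This is a relatively open convex cone. We shall often use that two distinct edges at a vertex of a polytope are never parallel.

In linear programming the role of $St(A)$ is played by the secondary polytope $\Sigma(A)$. Its vertices $v$ correspond to the regular triangulations $\Delta_v$ of the columns of $A$ [ST, Section 1].

**Proposition 1.1** *The graph of $\Sigma(A)$ is $r^2$-sparse.*

The proof adapts two devices from learning theory: the shortest separating vector, as in [DS], and a dimension count for one-inclusion graphs, as in [Pab].

*Proof:* A column basis $B$ belongs to the triangulation defined by a generic $c$ exactly when its $r$ reduced costs are positive. This means $c\cdot z>0$ for all $z$ in a set $C(B)$ of $r$ circuits. Hence $N(v)$ is given by these inequalities for all $B\in\Delta_v$.

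Let $c_v\in N(v)$ be the shortest vector with $c\cdot z\ge1$ for all $z\in C(B)$ and $B\in\Delta_v$. By Carathéodory's theorem, $c_v$ is already the unique shortest solution of at most $r$ of these inequalities. They come from a set $\mathcal B_v\subseteq\Delta_v$ of at most $r$ bases.

Fix a set $W$ of vertices. For $v\in W$ define a function $f_v$ on $W$ by $f_v(v')=1$ if $\mathcal B_v\subseteq\Delta_{v'}$, and $f_v(v')=0$ otherwise. Then $f_v(v)=1$. If $f_v(v')=1$ and $v'\ne v$, then $\|c_{v'}\|>\|c_v\|$. So the $f_v$ are linearly independent.

The edges within $W$ of a given direction $z$ form a matching, say of size $e_z$. The functions that are constant on each of these edges form a space of dimension $|W|-e_z$. So at least $e_z$ of the $f_v$ lie outside it. But $f_v$ can change across an edge only if the edge is parallel to one of the at most $r^2$ circuits in $\bigcup_{B\in\mathcal B_v}C(B)$. Hence $\sum_z e_z\le r^2|W|$. □

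This argument works because the costs for which a basis is optimal form a cone with $r$ facets. The costs for which a lattice point is optimal form a cone with arbitrarily many facets, so integer programming needs another method.

## 2 Adding one fiber at a time.

Fix a positive integer vector $w$ in the row space of $A$, and put $|b|=w\cdot x$ whenever $Ax=b$. List the feasible right hand sides as $b_1=0,b_2,b_3,\dots$ with $|b_j|$ non-decreasing, and let

$$Q_j=P^I_{b_1}+\dots+P^I_{b_j}.$$

For large $j$ the polytope $Q_j$ has the same normal fan as $St(A)$.

A vertex of $Q_j$ is uniquely the sum of a vertex $u$ of $Q_{j-1}$ and a vertex $\alpha$ of $P^I_{b_j}$. We denote it by $(u,\alpha)$ and call $\alpha$ a *label* of $u$. Since $face_c$ commutes with Minkowski sums, the edges of $Q_j$ are of two kinds.

- A *vertical* edge joins $(u,\alpha)$ to $(u,\beta)$. Its direction is $\alpha-\beta$.
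- A *horizontal* edge joins $(u,\alpha)$ to $(u',\alpha')$, where $uu'$ is an edge of $Q_{j-1}$ and $\alpha'-\alpha$ is a non-negative multiple of $u'-u$. We say that it lies *over* $uu'$.

The following is a variant of [ST, Lemma 5.3].

**Lemma 2.1** *Distinct labels of the same vertex have disjoint supports.*

*Proof:* Let $\alpha$ be a label of $u$ with $\alpha_i>0$, and let $c\in N((u,\alpha))$. Then $\alpha$ is the unique optimum for $c$ in its fiber, and hence so is $\alpha-e_i$. The fiber of $\alpha-e_i$ is one of the summands of $Q_{j-1}$, and its optimum for $c$ is determined by $u$. So $\alpha$ is determined by $u$ and $i$. □

**Example 2.2** Let $A=[1,1,2]$. Then $Q_2$ is the segment $[e_1,e_2]$, and the next fiber is the triangle with vertices $2e_1,2e_2,e_3$. The polygon $Q_3$ is a trapezoid whose vertical edges have directions $2e_1-e_3$ and $2e_2-e_3$. Thus the new wall bends as it crosses the old wall $c_1=c_2$.

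We now select directions that cannot bend each other. A *marking* $M$ is a set of pairwise disjoint two-element subsets of $\{1,\dots,n\}$. The elements of these pairs are the *marked* indices. Define

$$Z_M=\{z\in V:\ z_iz_k<0 \text{ for some } \{i,k\}\in M, \text{ and } z \text{ vanishes at all other marked indices}\}.$$

This set is closed under multiplication by non-zero scalars. We fix $M$ for the rest of this section.

**Lemma 2.3** *Let $\alpha$ and $\beta$ be labels of $u$ with $\alpha-\beta\in Z_M$.*

*(i) The only label $\gamma$ of $u$ with $\alpha-\gamma\in Z_M$ is $\beta$.*

*(ii) Suppose that horizontal edges join $(u,\alpha)$ to $(u',\alpha')$ and $(u,\beta)$ to $(u',\beta')$, and that $u'-u\in Z_M$. Then $\alpha'=\alpha$ and $\beta'=\beta$.*

*Proof:* By Lemma 2.1 there is a pair $\{i,k\}\in M$ such that $i$ is the only marked index in $supp(\alpha)$ and $k$ is the only one in $supp(\beta)$. If $\alpha-\gamma\in Z_M$, then $\gamma_i=0$ and so $\gamma_k>0$. Lemma 2.1 gives $\gamma=\beta$, which proves (i).

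For (ii) put $h=u'-u$, and write $\alpha'=\alpha+\lambda h$ and $\beta'=\beta+\mu h$ with $\lambda,\mu\ge0$. The two edges are parallel, so $\alpha'\ne\beta'$.

Suppose that $\lambda>0$. The vector $h$ is negative at some marked index. Since $\alpha'\ge0$, this index is $i$, and hence $h_k>0$. Now $\alpha'_k>0$ and $\beta'_k\ge\beta_k>0$, which contradicts Lemma 2.1 at $u'$. So $\lambda=0$, and $\mu=0$ by symmetry. □

The next lemma is a form of an inequality of Chiba and Nishizeki [CN].

**Lemma 2.4** *Let $X\to Y$ be a homomorphism of graphs under which no two edges with the same image have a common end. If $Y$ is $\lambda$-sparse, then $|E(X)|\le\lambda|V(X)|$.*

*Proof:* Let $m(u)$ be the number of vertices of $X$ mapped to $u$. At most $\min(m(u),m(u'))$ edges are mapped to the edge $uu'$. Let $Y_t$ be the subgraph of $Y$ induced on $\{u:m(u)\ge t\}$. Then

$$|E(X)|\le\sum_{t\ge1}|E(Y_t)|\le\lambda\sum_{t\ge1}|V(Y_t)|=\lambda|V(X)|.\qquad □$$

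Let $T$ be a linear subspace of $V$. A face $F$ is *seen from $T$* if $N(F)$ meets $T$. We define a graph $\Gamma_j(T)$. Its vertices are the vertices of $Q_j$ seen from $T$. Its edges are those edges of $Q_j$ between such vertices that are seen from $T$ and have direction in $Z_M$.

**Theorem 2.5** *If $k\ge2$ and $\dim T\le k$, then $\Gamma_j(T)$ is $(k-1)$-sparse for every $j$.*

*Proof:* We use induction on $k$ and, for fixed $k$, on $j$.

Let $k=2$, and let $v$ be a vertex of $\Gamma_j(T)$. Then $N(v)\cap T$ is a non-empty open convex cone in $T$, and its boundary is covered by two closed rays. The edges $e$ at $v$ give pairwise disjoint non-empty cones $N(e)\cap T$ in this boundary. None of them contains the origin, unless $Q_j$ is a segment. So $v$ has valency at most two, and the graph is $1$-sparse.

Now let $k\ge3$. The case $j=1$ is trivial, so let $j\geq2$ and let $X$ be a subgraph of $\Gamma_j(T)$.

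Call two vertices $(u,\alpha)$ and $(u,\beta)$ of $X$ *twins* if $\alpha-\beta\in Z_M$. By Lemma 2.3 (i), a vertex has at most one twin. Call two edges of $X$ *twins* if they join $(u,\alpha)$ to $(u',\alpha)$ and $(u,\beta)$ to $(u',\beta)$, where $\alpha-\beta\in Z_M$. Let $t$ be the number of pairs of twin vertices, and $t'$ the number of pairs of twin edges.

*Deletion.* Form $X'$ from $X$ by deleting the vertical edges, identifying twin vertices, and identifying twin edges. Every vertical edge of $X$ joins twins, so

$$|V(X')|=|V(X)|-t,\qquad |E(X)|\le|E(X')|+t+t'. \tag{2.1}$$

If a vertex or a horizontal edge of $Q_j$ is seen from $T$, then so is the face of $Q_{j-1}$ under it. Hence $(u,\alpha)\mapsto u$ defines a homomorphism $X'\to\Gamma_{j-1}(T)$.

Consider two edges of $X$ over the same edge of $Q_{j-1}$. They are parallel, so they have no common end in $X$. If an end of one is the twin of an end of the other, then the edges are twins by Lemma 2.3 (ii), and they are identified in $X'$. So Lemma 2.4 applies, and the induction on $j$ gives

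$$|E(X')|\le(k-1)(|V(X)|-t). \tag{2.2}$$

*Restriction.* For each unordered pair of labels with $\alpha-\beta\in Z_M$ we define a graph $D_{\alpha\beta}$. Its vertices are the $u$ for which $(u,\alpha)$ and $(u,\beta)$ both lie in $X$. Its edges are the $uu'$ over which $X$ has twin edges with labels $\alpha$ and $\beta$. Together these graphs have $t$ vertices and $t'$ edges.

Let $F$ be a vertex or an edge of $D_{\alpha\beta}$, regarded as a face of $Q_{j-1}$. The convex set $N(F)\cap T$ contains a cost whose unique optimum in $P^I_{b_j}$ is $\alpha$. It also contains one whose unique optimum is $\beta$. So $c\cdot(\alpha-\beta)$ takes both signs on this set. Therefore

$$T'=\{c\in T: c\cdot(\alpha-\beta)=0\}$$

is a proper subspace of $T$, and $F$ is seen from $T'$. Thus $D_{\alpha\beta}$ is a subgraph of $\Gamma_{j-1}(T')$. The induction on $k$, summed over all pairs, gives

$$t'\le(k-2)t. \tag{2.3}$$

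From (2.1), (2.2) and (2.3) we obtain $|E(X)|\le(k-1)|V(X)|$. □

## 3 The average number of facets of a Gröbner cone.

It remains to cover all edge directions by sets $Z_M$. Vectors of small support are best caught by markings with many pairs, and vectors of large support by markings with few. We therefore use random markings of all sizes.

**Lemma 3.1** *Let $J$ be a set of $m\ge2$ indices. For $1\le l\le m/2$, let $M_l$ be a uniformly random marking with $l$ pairs inside $J$. If $z\in V$ has both a positive and a negative coordinate in $J$, then*

$$\sum_{l=1}^{\lfloor m/2\rfloor}\frac1l\,\Pr[z\in Z_{M_l}]\ \ge\ \frac1m .$$

*Proof:* Let $z$ have $p$ positive, $q$ negative and $t=m-p-q$ zero coordinates in $J$. Put $\rho_i=\binom ti/\binom{m-2}i$ for $0\le i\le m-2$.

We have $z\in Z_{M_l}$ exactly when one pair joins a positive to a negative coordinate and the other $2l-2$ marks fall on zeros. So

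$$\Pr[z\in Z_{M_l}]=l\cdot\frac{2pq}{m(m-1)}\cdot\rho_{2l-2}.$$

Since $\rho_i=\binom{m-2-i}{t-i}/\binom{m-2}t$ for $i\le t$, we have

$$\sum_i\rho_i=\binom{m-1}t\Big/\binom{m-2}t=\frac{m-1}{p+q-1}.$$

The sequence $\rho_i$ is non-increasing, so the terms of even index make up at least half of this sum. The left hand side in the lemma is therefore at least $pq/(m(p+q-1))$. Finally, $pq\ge p+q-1$. □

**Theorem 3.2** *Let $S$ and $T$ be subspaces of $V$ with $\dim S=s\ge1$ and $\dim T\le k$, where $k\ge2$. Let $X$ be a subgraph of the graph of $St(A)$. Suppose that its vertices and edges are seen from $T$, and that its edge directions lie in $S$. Then*

$$|E(X)|\le 2s(k-1)H_s\,|V(X)|.$$

*Proof:* Every non-zero vector in $S$ has a positive coordinate, so the coordinate functions positively span the dual space of $S$. By Steinitz's theorem, a positively spanning set in dimension $s$ contains one with at most $2s$ elements (see [Dav]). Hence there is a set $J$ of $m\le2s$ indices in which every non-zero $z\in S$ has both a positive and a negative coordinate.

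By Theorem 2.5, for each marking $M$ at most $(k-1)|V(X)|$ edges of $X$ have direction in $Z_M$. Summing Lemma 3.1 over the edges of $X$, we get

$$\frac{|E(X)|}{m}\ \le\ \sum_{l=1}^{\lfloor m/2\rfloor}\frac{(k-1)|V(X)|}{l}\ \le\ (k-1)H_s|V(X)|.\qquad □$$

*Proof of the Main Theorem, (i) and (ii):* For (i) take $S=T=V$.

For (ii) let $S$ be the linear space parallel to the given face $\Phi$, and let $c^*\in N(\Phi)$. Every non-empty face of $\Phi$ equals $face_{c^*+\epsilon c}(St(A))$ for some $c\in S$ and small $\epsilon>0$. So we may take $T=S+\mathbf Rc^*$ and $k=s+1$. □

The statement for subgraphs also controls the non-generic cost functions. Let $f_k$ be the number of $k$-dimensional faces of $St(A)$, that is, the number of equivalence classes of codimension $k$.

**Corollary 3.3** *Let $r\ge2$ and $\nu=4r(r-1)H_r$.*

*(i) The proportion of Gröbner cones with at least $t$ facets is at most $\nu/t$.*

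*(ii) We have $f_k\le\binom{\lfloor\nu\rfloor}{k}f_0$ for all $k$. Hence the number of all equivalence classes of cost functions is at most $r^{O(r)}$ times the number of generic ones.*

*Proof:* Part (i) is Markov's inequality.

For (ii), order the vertices by repeatedly removing one of smallest valency. Each vertex then has at most $\lfloor\nu\rfloor$ later neighbors. A $k$-dimensional face is determined by its first vertex together with $k$ linearly independent edges of the face at that vertex. All these edges lead to later vertices. □

## 4 State polytopes and faces of dimension three.

Euler's formula bounds the average valency of a 3-polytope by six. To obtain four we show that triangular facets are scarce.

**Theorem 4.1** *A three-dimensional face $\Phi$ of $St(A)$ has at most six triangular facets. Consequently $f_1(\Phi)\le2f_0(\Phi)-1$.*

Let $S$ be the linear space parallel to $\Phi$. Fix $c^*\in N(\Phi)$ and put $\Phi_b=face_{c^*}(P^I_b)$.

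Let $\Delta$ be a triangular facet of $\Phi$, with inner normal $c\in S$. We call $x\in\mathbf N^n$ *optimal* if it lies in $face_c(\Phi_{Ax})$. If $x$ is optimal, then so is every $x'\in\mathbf N^n$ with $x'\le x$.

The normal fan of $\Delta$ refines that of each $face_c(\Phi_b)$. So each of these faces is a point or a triangle homothetic to $\Delta$, and they are not all points. Choose $b$ with $|b|$ minimal such that $face_c(\Phi_b)$ is a triangle. We call its vertices the *corners* of $\Delta$.

**Lemma 4.2** *The corners of $\Delta$ have pairwise disjoint supports, and their differences are primitive vectors. For each line in $S$, at most two triangular facets of $\Phi$ have a side parallel to it.*

*Proof:* Let $\alpha$ and $\beta$ be two corners, and let $z$ be the primitive lattice vector in the direction of $\alpha-\beta$. Then $z^+\le\alpha$ and $z^-\le\beta$. So $z^+$ and $z^-$ are distinct optimal points of one fiber. The minimality of $|b|$ gives $\alpha=z^+$ and $\beta=z^-$, which proves the first claim.

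It follows that $[z^+,z^-]$ is an edge of $\Phi_{Az^+}$. This edge depends only on the line $\mathbf Rz$. Its normal cone in $S$ is two-dimensional, and $c$ spans a ray in the relative boundary of that cone. There are at most two such rays. □

*Proof of Theorem 4.1:* Regard the coordinates $x_i$ as linear forms on $S$. The non-zero ones satisfy a linear relation with positive coefficients. Choose such a relation with minimal support $J$, and write it as $\sum_{i\in J}y_i=0$, where $y_i$ is a positive multiple of $x_i$. By minimality this is, up to scaling, the only linear relation among the $y_i$. So $2\le|J|\le4$, and we may assume $J=\{1,\dots,|J|\}$.

Let $\Delta$ be a triangular facet. The *block* of a corner is the intersection of its support with $J$. The three blocks are disjoint. The sum $\sum_{i\in J} y_i$ has the same value $m$ at all three corners, so the blocks are all empty or all non-empty. If they are empty, then every $y_i$ vanishes on the plane parallel to $\Delta$, which forces $|J|=2$.

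*Case 1: $|J|=2$.* The blocks must be empty, so $\Delta$ is parallel to the plane $y_1=0$. There are at most two such facets.

In each remaining case we find three lines such that every triangular facet has a side parallel to one of them. By Lemma 4.2 this suffices.

*Case 2: $|J|=3$.* The blocks are $\{1\},\{2\},\{3\}$. Fix a coordinate, say $x_4$, that is not in the span of the $y_i$ on $S$. It vanishes at two of the corners. Their difference lies on one of the three lines $x_i=x_4=0$ with $i\in J$.

From now on $|J|=4$, so at least two blocks are singletons. Let $\ell_{kl}$ be the line in $S$ on which the two forms $y_i$ with $i\notin\{k,l\}$ vanish. If $\{k\}$ and $\{l\}$ are blocks, then $\Delta$ has a side parallel to $\ell_{kl}$.

*Case 3: some coordinate, say $x_5$, is not a non-negative multiple of any $y_i$ on $S$.* Write $x_5=\sum\lambda_iy_i$ on $S$, and renumber so that $\lambda_1\le\lambda_2\le\lambda_3\le\lambda_4$. Then $\lambda_1<\lambda_3$, since otherwise $x_5=(\lambda_4-\lambda_1)y_4$. Up to a common additive constant, the value of $x_5$ at a corner is $m$ times a mean, with positive weights, of the $\lambda_i$ over its block.

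Suppose that $\{2\}$ is not a block. Then $1$, $3$ and $4$ lie in three different blocks. The mean over the block containing $1$ is at most $\lambda_2$, strictly so if $\lambda_1<\lambda_2$. The other two means are at least $\lambda_2$, strictly so if $\lambda_2<\lambda_3$. Thus $x_5$ is smallest at just one corner. This is impossible, because $x_5$ is non-negative and vanishes at two corners.

So $\{2\}$ is a block, and the lines $\ell_{12},\ell_{23},\ell_{24}$ suffice.

*Case 4: every coordinate is a non-negative multiple of some $y_i$ on $S$.* Let $z_{kl}$ be the primitive lattice vector on $\ell_{kl}$ with $m_{kl}:=y_k(z_{kl})>0$. Then $m_{kl}=m_{lk}$, and

$$z_{kj}^+=(m_{kj}/m_{kl})\,z_{kl}^+.$$

Suppose that $\{3\}$ and $\{4\}$ are blocks of $\Delta$. The corresponding corners are $z_{34}^+$ and $z_{43}^+$. The normal $c$ vanishes on $\ell_{34}$, so as a form on $S$ it equals $c_1y_1+c_2y_2$ for some scalars $c_1,c_2$. This expression is zero at two corners, and hence at the third.

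If $c_2<0$, then subtracting $z_{32}$ lowers the cost. Since $z_{34}^+$ is optimal, we have $z_{32}^+\not\le z_{34}^+$, that is, $m_{23}>m_{34}$. In the same way $m_{24}>m_{34}$. The case $c_1<0$ is symmetric.

Otherwise we may assume $c_1>0$ and $c_2\ge0$. Then the third block is $\{2\}$, and the sides of $\Delta$ are parallel to $\ell_{23}$, $\ell_{24}$ and $\ell_{34}$.

In all cases there is a three-element set $I\subset J$ with the following property: $\Delta$ has a side parallel to $\ell_{kl}$ for every pair $\{k,l\}$ that minimizes $m_{kl}$ within $I$. Select one minimizing pair in each of the four possible sets $I$. A pair that minimizes $m_{kl}$ overall serves for two of them, so three lines suffice.

This proves the first assertion. Euler's formula now gives

$$2f_1\ge4f_2-6=4(2-f_0+f_1)-6,$$

and so $f_1\le2f_0-1$. □

This completes the proof of the Main Theorem. It shows, for instance, that no face of any $St(A)$ is an octahedron or an icosahedron.

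## 5 On the sharpness of the bounds.

We first show that the constant four in the Main Theorem cannot be lowered.

**Proposition 5.1** *For every $r\ge2$ and $\epsilon>0$ there is a matrix of corank $r$ whose state polytope has average valency greater than $2r-2-\epsilon$.*

*Proof:* Consider the row $[1,1,D,\dots,D]$ with $r-1$ entries equal to $D$. A vector in its kernel with opposite signs on two equal columns can be reduced by a difference of two unit vectors. It follows that the Graver basis consists, up to sign, of

$$e_1-e_2,\qquad e_k-e_l,\qquad ie_1+(D-i)e_2-e_k\qquad(k,l\ge3,\ k\ne l,\ 0\le i\le D).$$

The Lawrence lifting of this row has corank $r$. Its Gröbner fan is the arrangement of hyperplanes orthogonal to these vectors [ST, Theorem 4.1 and Corollary 4.2].

Normalize $c_2=0$ and $c_1=\pm1$. For each sign, the hyperplanes $c_k=ic_1$ cut $\mathbf R^{r-1}$ into $(D+2)^{r-1}$ cells. All but $O(D^{r-2})$ of them are cubes that no hyperplane $c_k=c_l$ cuts. Each of the others is cut into at most $(r-1)!$ pieces. So the proportion of Gröbner cones with $2r-2$ facets tends to one as $D\to\infty$. □

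For subgraphs and faces, state polytopes can be much denser than zonotopes.

**Theorem 5.2** *Let $p\ge3$.*

*(i) There is a matrix of corank $14p+5$ such that the graph of its state polytope has a $p^2$-regular subgraph.*

*(ii) There is a state polytope with a face of dimension $6p$ in which every vertex has valency at least $p(p+1)$.*

Minkowski sums of simplices are known to have dense graphs in low dimension [MPP]. Our task is to make such a sum appear as a face of a state polytope. The following lemma removes unwanted fibers.

Let $K$ be a non-negative integer $n\times q$-matrix with no zero column, and let $C$ be an integer matrix with $q$ columns. Call $x\in\mathbf N^n$ *forbidden* if $x\ge Kg$ for some non-zero $g\in\mathbf N^q$ with $Cg\ge0$. Call a fiber of $A$ *free* if it contains no forbidden point.

**Lemma 5.3** *The matrix*

$$A'=\begin{pmatrix}A&AK&0\\0&C&-I\end{pmatrix}$$

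*has bounded fibers and corank $r+q$. Its state polytope has a face, parallel to $V$, whose normal fan is the common refinement of the normal fans of the free fibers of $A$.*

*Proof:* The equations are $A(x+Kg)=b$ and $Cg-\sigma=b'$, in non-negative variables $(x,g,\sigma)$. This gives the first assertion.

Consider the cost function $-\theta\cdot g$, where the entries of $\theta$ are positive and linearly independent over $\mathbf Q$. All optimal lattice points in a fiber of $A'$ have the same $g$ and $\sigma$. So the optimal face is a translate of a fiber of $A$. That fiber is free: if $x\ge Kg'$ with $0\ne g'\in\mathbf N^q$ and $Cg'\ge0$, then $(x-Kg',\,g+g',\,\sigma+Cg')$ is a better solution.

Conversely, let $P^I_b$ be free. Then every solution for the right hand side $(b,0)$ has $g=0$, so $P^I_b$ occurs as an optimal face. The face of $St(A')$ that minimizes this cost function is therefore the required one. □

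*Proof of Theorem 5.2:* Choose positive integers $a_0,a_1,a_2$ such that

$$\mathrm{conv}\{(u_1,u_2)\in\mathbf N^2:a_1u_1+a_2u_2\le a_0\}$$

has at least $p$ vertices. This is possible by [Rub]; see also [ST, Example 5.12]. Put

$$a=(a_1,a_2,1,-a_0),\qquad U=\{u\in\mathbf N^4:a\cdot u=0,\ u_4=1\}.$$

Thus $U$ is the set of lattice points of this polygon. Let $u^1,\dots,u^p$ be distinct vertices of $\mathrm{conv}(U)$. Choose linear forms $h_1,\dots,h_p$ with $h_\tau(u^\tau)=0$ and $h_\tau\ge2$ on the rest of $U$.

Let $\ell=2p+1$. We use $\ell$ groups of variables $x_1,\dots,x_\ell\in\mathbf N^4$, called *bricks*, and the equations

$$a\cdot x_i=b_i\quad(1\le i\le\ell),\qquad x_1+\dots+x_\ell=b_0 .$$

After one redundant equation is dropped, these define a matrix $A$ of corank $3(\ell-1)$ with bounded fibers.

We forbid two kinds of points.

- Points with two non-zero bricks. For this take $4\ell$ variables $g=(g_1,\dots,g_\ell)$ with $K$ the identity, and the inequalities $\|g_i\|_1\le\sum_{k\ne i}\|g_k\|_1$.
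- Points whose first brick has fourth coordinate at least two. This takes one more column of $K$.

The resulting matrix $A'$ has corank $3(\ell-1)+4\ell+1=14p+5$.

We determine the free fibers with at least two lattice points. Each lattice point of such a fiber has a single non-zero brick, and that brick equals $u:=b_0$. Two distinct points use different bricks, so $a\cdot u=0$ and $b_1=\dots=b_\ell=0$. Hence $u$ can be placed in the first brick, which gives $u_4\le1$. Also $u_4\ne0$, since $u\ne0$. So $u\in U$.

Conversely, let $u\in U$, and take $b_0=u$ and $b_1=\dots=b_\ell=0$. This fiber is free. It is the simplex $S_u$ whose $i$-th vertex has $u$ in brick $i$.

By Lemma 5.3, $St(A')$ has a face with the normal fan of $\sum_{u\in U}S_u$. A cost function is a list of linear forms $c_1,\dots,c_\ell$ on $\mathbf R^4$. On $S_u$ it selects the bricks $i$ that minimize $c_i(u)$.

(i) Let $\pi:\{1,\dots,p\}\to\{2,\dots,\ell\}$ be injective. Put $c_1(u)=u_4$ and $c_{\pi(\tau)}=h_\tau$, and put $c_i(u)=2u_4$ for the $p$ remaining bricks. This cost selects brick $\pi(\tau)$ for $u^\tau$, and brick $1$ for all other $u$. So it defines a vertex $v_\pi$.

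Now choose $\tau$ and a remaining brick $i$, and replace $c_i$ by $h_\tau$. The only tie is between the bricks $\pi(\tau)$ and $i$ at $u^\tau$. So the new cost defines an edge from $v_\pi$ to $v_{\pi'}$, where $\pi'$ differs from $\pi$ only in that $\pi'(\tau)=i$. These edges form a $p^2$-regular graph.

(ii) For each $u\in U\setminus\{u^1,\dots,u^p\}$, add a column to $K$ equal to the first vertex of $S_u$. No element of $U$ is coordinatewise below another, so exactly these simplices cease to be free. We obtain a face with the normal fan of $S_{u^1}+\dots+S_{u^p}$. The $u^\tau$ span a three-dimensional space, so this face has dimension $3(\ell-1)=6p$.

Take any vertex, defined by a cost $(c_1,\dots,c_\ell)$, and let $\mu_\tau=\min_i c_i(u^\tau)$. At least $p+1$ bricks are selected for no $u^\tau$. For such a brick $i$ and any $\tau$, replace $c_i$ by $\mu_\tau u_4+Lh_\tau$ with $L$ large. This creates a single tie, at $u^\tau$, and so defines an edge at the given vertex. Different pairs $(i,\tau)$ give different edges. □

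**Remark 5.4** Two gaps remain. We do not know whether the factor $H_r$ in the Main Theorem can be removed. Also, Theorem 5.2 concerns subgraphs and faces. For $r\ge4$, we know only that the supremum of the average over *all* vertices of $St(A)$ lies between $2r-2$ and $4r(r-1)H_r$.

## References

[CN] N. Chiba and T. Nishizeki, Arboricity and subgraph listing algorithms, *SIAM Journal on Computing* **14** (1985) 210–223.

[CVGMZ] A.Yu. Chirkov, S.I. Veselov, D.V. Gribanov, D.S. Malyshev and N.Yu. Zolotykh, An upper bound on the number of edges of a Gomory corner polyhedron, arXiv:2611.16839.

[DS] A. Daniely and S. Shalev-Shwartz, Optimal learners for multiclass problems, *Proceedings of the 27th Conference on Learning Theory* (2014) 287–316.

[Dav] C. Davis, Theory of positive linear dependence, *American Journal of Mathematics* **76** (1954) 733–746.

[FJT] K. Fukuda, A.N. Jensen and R.R. Thomas, Computing Gröbner fans, *Mathematics of Computation* **76** (2007) 2189–2212.

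[FTT] K. Fukuda, A. Tamura and T. Tokuyama, A theorem on the average number of subfaces in arrangements and oriented matroids, *Geometriae Dedicata* **47** (1993) 129–142.

[HLW] D. Haussler, N. Littlestone and M.K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, *Information and Computation* **115** (1994) 248–292.

[HM] S. Hoşten and D. Maclagan, The vertex ideal of a lattice, *Advances in Applied Mathematics* **29** (2002) 521–538.

[HMS] S. Hoşten, D. Maclagan and B. Sturmfels, Supernormal vector configurations, *Journal of Algebraic Combinatorics* **19** (2004) 297–313; arXiv:math/0105036.

[HT] B. Huber and R.R. Thomas, Computing Gröbner fans of toric ideals, *Experimental Mathematics* **9** (2000) 321–331.

[MPP] B. Matschke, J. Pfeifle and V. Pilaud, Prodsimplicial-neighborly polytopes, *Discrete and Computational Geometry* **46** (2011) 100–131.

[Pab] C. Pabbaraju, The optimal sample complexity of multiclass and list learning, preprint, 2026.

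[Rub] D.S. Rubin, On the unlimited number of faces in integer hulls of linear programs with a single constraint, *Operations Research* **18** (1970) 940–946.

[ST] B. Sturmfels and R.R. Thomas, Variation of cost functions in integer programming, *Mathematical Programming* **77** (1997) 357–387. Statement numbers refer to Technical Report 1106, School of Operations Research and Industrial Engineering, Cornell University, 1994.
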